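\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{An elementary proof of the existence of\\ Markov equilibrium control in discrete time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayraktar and Han (2023) showed that a time-inconsistent control problem with finite horizon has a nonrandomized Borel Markov equilibrium when the running costs are inf-compact and the transitions are setwise continuous in the control. Their proof quotes a Borel selection theorem that rests on the theory of analytic sets. We prove their theorem, under the same assumptions, from basic facts about metric spaces and integration. One nested-set argument approximates the objective by step functions, and an upper limit of their minimizers gives the equilibrium control. No selection, projection, or separation theorem is assumed, and the extended Bellman equation is not used.
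\end{abstract}

\section{Introduction}
This note concerns the time-inconsistent control problems of \citet{bjork14}. Their cost depends on the time and state from which it is evaluated, and it may be nonlinear in an expectation. A plan that is best today may therefore be abandoned tomorrow. Following \citet{strotz1955}, one assigns a separate planner to each date and looks for an equilibrium, in which each control is a best reply to the later ones.

\citet[Section 6]{bjork14} left the existence of an equilibrium open. \citet[Theorem 3.6]{bh2023} proved it for Borel state and control spaces, with possibly noncompact control sets. They carry three families of auxiliary functions through the extended Bellman equation, check inf-compactness at each date, and apply the selection theorem of \citet{rieder1978}. Most of the difficulty lies in that theorem. The textbook route to such a result passes through analytic sets, the separation theorems of Lusin and Novikov, the Kunugui--Novikov theorem, the projection theorem for compact sections, and the Kuratowski--Ryll-Nardzewski theorem; see \citet[Sections 12, 14, and 28]{kechris1995}. The selection problem cannot be avoided, since it is a special case of the existence theorem (Section \ref{sec:one}).

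We solve it without projecting any set. A single nested-set argument shows that the objective, with controls parametrized by the Cantor set, is an increasing limit of step functions built on finitely many rectangles. Minimizing such a function takes finitely many choices. The chosen parameters are real numbers, so their upper limit is Borel, and it minimizes the objective. In particular, there is no need to prove first that the value function is measurable. The control part then reduces to one claim: \emph{every} Markov continuation has a Borel best reply. No recursion for value functions or auxiliary functions is needed. The simplification is in the complete argument, selection included, which takes about two pages.

The ingredients have the following sources. The use of setwise continuity and truncation to obtain inf-compactness is taken from \citet{bh2023}. The statements of our two lemmas are known. Lemma \ref{lem:rect} is a case of the Kunugui--Novikov theorem \citep[Theorem 28.7]{kechris1995}, which is usually deduced from the separation theorems; see also \citet[Section 2.4]{chen2025}. We instead take the splitting method by which \citet{moko1976} proved Novikov's separation theorem and apply it directly to rectangles. Lemma \ref{lem:select} is a version of results in \citet{brown1973} and \citet{rieder1978}; see also \citet{feinberg2021}. Limits of approximate minimizers were used for selection by \citet[Lemma 2]{jennrich1969}, and monotone approximation of the objective by \citet{schal1974}. Parametrization by the Cantor set is a classical device \citep{federer1943}. Our contribution is the direct proof obtained by combining these ideas.

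Section \ref{sec:form} describes the model and Section \ref{sec:exist} gives the proof. Section \ref{sec:example} contains two examples. The Appendix recalls the proof of a standard topological fact.

\section{Problem formulation}\label{sec:form}
We use the model of \citet{bh2023}. By a Borel space we mean a Borel subset of a Polish space, with the relative topology. Fix a positive integer $T$. The data are:
\begin{enumerate}[label={(\arabic*)}]
\item nonempty Borel spaces $\cX_1,\ldots,\cX_T$ of states and $\cA_1,\ldots,\cA_{T-1}$ of controls;
\item for $t<T$, nonempty sets $U_t(x)\subseteq\cA_t$ of admissible controls, whose graph $\Gamma_t:=\{(x,u) \mid x\in\cX_t,\ u\in U_t(x)\}$ is Borel;
\item for $t<T$, a Borel stochastic kernel $P_t(dx_{t+1}|x,u)$ from $\Gamma_t$ to $\cX_{t+1}$.
\end{enumerate}

A nonrandomized Markov policy from time $t$ is a sequence $\pi^t=(u_t,\ldots,u_{T-1})$ of Borel maps $u_k:\cX_k\to\cA_k$ with $u_k(x)\in U_k(x)$ for all $x$. Together with an initial state $x_t=x$, it determines the law $P(dx_{t+1:T}|x,\pi^t)$ of the later states. Its cost to the planner at time $t$ is
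\begin{align}
J_t(x;\pi^t):={}&\int\Big[\sum_{k=t}^{T-1}C_k(t,x,x_k,u_k(x_k))+F(t,x,x_T)\Big]P(dx_{t+1:T}|x,\pi^t)\nonumber\\
&+G\Big(t,x,\int H(x_T)\,P(dx_{t+1:T}|x,\pi^t)\Big).\label{eq:obj}
\end{align}
The map $u_t$ enters only through its value $u=u_t(x)$, so we also write $J_t(x;u,\pi^{t+1})$, which is defined for every $(x,u)\in\Gamma_t$. The continuation $\pi^T$ is empty.

A policy $\pi^*=(u_1^*,\ldots,u_{T-1}^*)$ is a \emph{nonrandomized Markov equilibrium policy} if, with $\pi^{t,*}:=(u_t^*,\ldots,u_{T-1}^*)$,
\begin{equation}\label{eq:equil}
J_t(x;\pi^{t,*})=\inf_{u\in U_t(x)}J_t(x;u,\pi^{t+1,*})\qquad\text{for all }t<T\text{ and }x\in\cX_t.
\end{equation}

\section{Existence}\label{sec:exist}
Let $K\subset[0,1]$ be the Cantor set, and fix a base $B_1,B_2,\ldots$ of $K$ whose members are both open and closed. Let $Q=[0,1]^{\mathbb N}$. We use two standard facts.
\begin{enumerate}[label={(T\arabic*)}]
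\item\label{T1} Every Borel subset of a Polish space has a complete separable metric whose topology contains the relative topology. See \citet[Theorem 13.1]{kechris1995} or the Appendix.
\item\label{T2} Every Polish space is homeomorphic to a $G_\delta$ subset of $Q$, and there is a continuous surjection $q:K\to Q$ \citep[Theorems 4.14 and 4.18]{kechris1995}.
\end{enumerate}
For a subset $O$ of a product space, $O_x$ denotes its section at $x$ and $O^c$ its complement.

\begin{lemma}\label{lem:rect}
Let $O\subseteq Q\times K$ be a Borel set whose sections $O_x$ are all open. Then $O=\bigcup_{n\ge1}D_n\times B_n$ for some Borel sets $D_n\subseteq Q$.
\end{lemma}

\begin{proof}
We may assume that $O$ and $O^c$ are nonempty. Say that Borel sets $D_1,D_2,\ldots\subseteq Q$ \emph{separate} a sequence $(S_0,S_1,\ldots)$ of subsets of $Q\times K$ if
\begin{equation}\label{eq:sep}
S_0\subseteq\bigcup_{n\ge1}D_n\times B_n\qquad\text{and}\qquad S_n\cap(D_n\times B_n)=\emptyset\quad\text{for all }n\ge1.
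\end{equation}
Call the sequence \emph{bad} if no such sets exist. We must show that $(O,O^c,O^c,\ldots)$ is not bad.

\emph{Splitting.} If a sequence is bad and one entry is a countable union $S_i=\bigcup_mS_i^m$, then it stays bad when $S_i$ is replaced by a suitable $S_i^m$. Otherwise, let $(D_n^m)_{n\ge1}$ separate the $m$th modified sequence, and put
\[
D_n:=\bigcup_mD_n^m\quad\text{for }n\ne i,\qquad D_i:=\bigcap_mD_i^m\quad\text{if }i\ge1.
\]
The disjointness in \eqref{eq:sep} is immediate, and so is the inclusion when $i=0$. When $i\ge1$, a point of $S_0$ that is in no $D_n\times B_n$ with $n\ne i$ lies in $D_i^m\times B_i$ for every $m$, hence in $D_i\times B_i$. Thus $(D_n)$ separates the original sequence, a contradiction.

\emph{Shrinking.} Suppose that $(O,O^c,O^c,\ldots)$ is bad. Give $O$ and $O^c$ metrics as in \ref{T1}, and let $i_1,i_2,\ldots$ list each nonnegative integer infinitely often. At step $k$, write the current entry with index $i_k$ as a countable union of nonempty closed sets of diameter at most $1/k$, in the new metric. Replace it by one of these sets so that the sequence stays bad.

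By completeness, the entry with index $n$ shrinks to a point $z_n$, where $z_0=(x,w)\in O$ and $z_n\notin O$ for $n\ge1$. Since the new topologies are finer, this entry eventually lies in any given neighborhood of $z_n$ in $Q\times K$. As $O_x$ is open, there is $n\ge1$ with $w\in B_n\subseteq O_x$. Then $z_n\notin\{x\}\times B_n$, so $z_n\notin D\times B_n$ for a small closed ball $D$ around $x$. Now $D\times B_n$ is a neighborhood of $z_0$, and its complement is a neighborhood of $z_n$. After finitely many steps the sequence is therefore separated by $D_n=D$ and $D_j=\emptyset$ for $j\ne n$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:select}
Let $\cX$ and $\cA$ be Borel spaces, $\Gamma\subseteq\cX\times\cA$ a Borel set, and $f:\Gamma\to[0,\infty]$ a Borel function. Suppose that $\{u\in\Gamma_x \mid f(x,u)\le r\}$ is compact for all $x\in\cX$ and $r\in\R$. Then
\[
E:=\{x\in\cX \mid f(x,u)<\infty\text{ for some }u\in\Gamma_x\}
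\]
is Borel, and there is a Borel map $g:E\to\cA$ such that $g(x)\in\Gamma_x$ minimizes $f(x,\cdot)$ for every $x\in E$.
\end{lemma}

\begin{proof}
By \ref{T2}, regard $\cX$ and $\cA$ as Borel subsets of $Q$. On $Q\times K$, define $\varphi(x,w):=f(x,q(w))$ if $(x,q(w))\in\Gamma$, and $\varphi(x,w):=\infty$ otherwise. This function is Borel. For real $r$, each section of $\{\varphi\le r\}$ is the preimage under $q$ of a compact set, so it is closed. Apply Lemma \ref{lem:rect} to $\{\varphi>r\}$ for every rational $r>0$. List all the resulting rectangles as $R_1,R_2,\ldots$, and let $r_j$ be the level that produced $R_j$. Then
\[
\varphi_N:=\max_{j\le N}r_j\id_{R_j}\ \uparrow\ \varphi\qquad\text{pointwise as }N\to\infty.
\]

The first factors of $R_1,\ldots,R_N$ generate a finite Borel partition of $Q$. The function $\varphi_N(x,\cdot)$ is continuous, takes finitely many values, and depends only on the cell containing $x$. Choosing one minimizer for each cell gives a Borel map $w_N:Q\to K$. Hence
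\[
w^*(x):=\limsup_{N\to\infty}w_N(x)
\]
is Borel, with values in $K$. For $N\ge M$ and any $w\in K$,
\[
\varphi_M(x,w_N(x))\le\varphi_N(x,w_N(x))\le\varphi_N(x,w)\le\varphi(x,w).
\]
Fix $x$. Let $N\to\infty$ along a subsequence with $w_N(x)\to w^*(x)$, and then let $M\to\infty$. This gives $\varphi(x,w^*(x))\le\varphi(x,w)$. Since $q$ is onto, $E=\{x \mid \varphi(x,w^*(x))<\infty\}$. This set is Borel, and $g:=q\circ w^*$ is the required map on it.
\end{proof}

The following hypotheses are those of \citet[Assumption 3.3]{bh2023}. We abbreviate lower semicontinuous to l.s.c.

\begin{assumption}\label{assum}
For all $s\le t<T$, $y\in\cX_s$, and $x\in\cX_t$:
\begin{enumerate}[label={(\arabic*)}]
\item $C_t$, $F$, $G$, and $H$ are Borel functions with values in $[0,\infty)$;
\item $C_t(s,y,x,\cdot)$ is l.s.c., and $\{u\in U_t(x) \mid C_t(t,x,x,u)\le r\}$ is compact for each $r\in\R$;
\item $G(s,y,\cdot)$ is nondecreasing and l.s.c.;
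\item $u\mapsto\int V(z)P_t(dz|x,u)$ is continuous on $U_t(x)$ whenever $V:\cX_{t+1}\to\R$ is bounded and Borel.
\end{enumerate}
\end{assumption}

\begin{remark}
The integrals in \eqref{eq:obj} may be infinite. We read $G(s,y,\infty)$ as $\sup_{n\in\mathbb N}G(s,y,n)$. This extension is Borel, and it is the only one that keeps $G(s,y,\cdot)$ nondecreasing and l.s.c.\ on $[0,\infty]$. It plays no role when the expectations of $H$ are finite.
\end{remark}

\begin{theorem}[{\citealp[Theorem 3.6]{bh2023}}]\label{thm:exist}
Under Assumption \ref{assum}, the problem has a nonrandomized Markov equilibrium policy.
\end{theorem}

\begin{proof}
Fix $t<T$ and any nonrandomized Markov policy $\pi^{t+1}$. It suffices to find a Borel minimizer of $L(x,u):=J_t(x;u,\pi^{t+1})$ over $u\in U_t(x)$. Indeed, choosing such minimizers for $t=T-1,\ldots,1$ in turn gives \eqref{eq:equil}.

Let $\psi(x,x_{t+1:T})\ge0$ be Borel. Integrating out $x_{t+2:T}$ under $\pi^{t+1}$ leaves a Borel function $\bar\psi(x,x_{t+1})$, with $\bar\psi=\psi$ if $t=T-1$. By monotone convergence, the expectation of $\psi$ under $(u,\pi^{t+1})$ from $x$ is
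\[
I_\psi(x,u)=\sup_{m\in\mathbb N}\int\min\{\bar\psi(x,z),m\}\,P_t(dz|x,u).
\]
It is Borel on $\Gamma_t$. For fixed $x$ it is a supremum of continuous functions of $u$, by Assumption \ref{assum} (4), and so it is l.s.c.\ in $u$. With $c(x,u):=C_t(t,x,x,u)$ and $\Psi:=\sum_{k=t+1}^{T-1}C_k(t,x,x_k,u_k(x_k))+F(t,x,x_T)$,
\[
L(x,u)=c(x,u)+I_\Psi(x,u)+G(t,x,I_H(x,u)).
\]
A nondecreasing l.s.c.\ function of an l.s.c.\ function is l.s.c. Thus $L$ is Borel, l.s.c.\ in $u$, and at least $c$. For real $r$, the set $\{u\in U_t(x) \mid L(x,u)\le r\}$ is then a closed subset of the compact set $\{u\in U_t(x) \mid c(x,u)\le r\}$. Lemma \ref{lem:select} gives a Borel minimizer of $L$ on the Borel set $E$ where its infimum is finite.

Outside $E$, every admissible control has infinite cost and so is a minimizer. There we use a Borel minimizer of $c$, which Lemma \ref{lem:select} provides on all of $\cX_t$ because $c$ is finite and $U_t(x)\ne\emptyset$.
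\end{proof}

\section{Examples}\label{sec:example}
\subsection{A single decision}\label{sec:one}
Let $T=2$, let $\cX_2$ be a single point, and let all costs vanish. Assumption \ref{assum} then says only that each $U_1(x)$ is compact. Theorem \ref{thm:exist} becomes the classical statement that a Borel set with nonempty compact sections contains the graph of a Borel map. Every proof of the theorem at full strength must therefore quote or establish a selection result of this kind.

\subsection{Infinite expected costs}
Let $T=2$, $\cX_1=\cX_2=\cA_1=\R$, and $U_1(x)=[x,\infty)$. Let $x_2=u+\xi$, where $\xi$ is standard Cauchy, and take $C_1=u^2$, $F(1,x,x_2)=x^2x_2^2$, and $G=H=0$. Assumption \ref{assum} holds, with (4) following from Scheff\'e's theorem. For $x\ne0$ every control has infinite cost, so $E=\{0\}$, and our construction gives $u_1^*(x)=\max\{x,0\}$. Thus real-valued costs need not give a real-valued objective. This is why Lemma \ref{lem:select} allows the value $\infty$, unlike the version quoted in \citet[Lemma 3.1]{bh2023}.

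\appendix
\section{Proof of (T1)}
The argument is standard. Call a subset of a Polish space $Z$ \emph{refinable} if it carries a Polish topology for which its inclusion into $Z$ is continuous. Open and closed sets are refinable, being Polish subspaces. A countable disjoint union of refinable sets is refinable, with the sum topology. So is a countable intersection $\bigcap_nA_n$ of refinable sets: identify it with the diagonal of the Polish space $\prod_nA_n$, which is closed because the inclusions into $Z$ are continuous.

Consider the sets $A$ for which both $A$ and $A^c$ are refinable. This class contains the open sets and is closed under complements. It is closed under countable unions, since $\bigcup_nA_n$ is the disjoint union of the sets $A_n\cap\bigcap_{j<n}A_j^c$ and has complement $\bigcap_nA_n^c$. Hence it contains every Borel set. \qed

\end{document}
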